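# Divergence and sharp $L^2$-convergence radius of the SQP method for a quasilinear parabolic optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoppe and Neitzel (Optim Eng 22:2039–2085, 2021) showed that the sequential quadratic programming (SQP) method for quasilinear parabolic control problems converges from admissible controls that are $L^2$-close to a minimizer satisfying second order conditions. We show that the size of this neighbourhood can depend essentially on the control bounds, even if these are inactive and quadratic growth holds globally in $L^2$. Our example is a boundary control problem with a specially constructed smooth, positive, periodic conductivity, an actuator $|x|^{-\theta}$, $0\le\theta<1$, and bounds $|u|\le M$. The method converges from an $L^q$-ball that is independent of $M$ if and only if $q>2/(1-\theta)$. Its $L^2$-radius of convergence tends to zero as $M\to\infty$, and has the exact order $M^{-\theta/(1-\theta)}$ if $\theta>0$. Along the divergent sequences the energy norm of the states grows at least exponentially, whatever the radius of the $L^2$-ball used to localize the subproblems.

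**Keywords** Optimal control · Quasilinear parabolic equation · Sequential quadratic programming · Two norm gap · Counterexample

**Mathematics Subject Classification** 35K59 · 49M15 · 49K20 · 90C55

## 1 Overview

Local convergence of the SQP method for control of parabolic equations was first established in $L^\infty$-neighbourhoods, see Goldberg and Tröltzsch (1998) and Tröltzsch (1999). Second order conditions, on the other hand, often yield quadratic growth in an $L^2$-neighbourhood (Casas and Tröltzsch 2012). For quasilinear parabolic equations this is due to Bonifacius and Neitzel (2018). Building on their work, Hoppe and Neitzel (2021, Theorems 6.3 and 6.15) obtained an $L^2$-local theory for the algorithm as well. The subproblems may be restricted to an $L^2$-ball, and the iteration may start at any admissible control sufficiently $L^2$-close to the minimizer, together with its state and adjoint state.

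The statement on the initial control rests on the inequality
$$\|u\|_{L^s}\le \|u\|_{L^2}^{2/s}\|u\|_{L^\infty}^{1-2/s} \tag{1}$$
with a large exponent $s$. Under bounds $|u|\le M$, it turns a fixed $L^s$-ball into an $L^2$-ball whose radius is of order $M^{1-s/2}$. Casas and Mateos (2025, Remark 3.10) use the same step for an SQP method that iterates on the control alone, and they assume finite bounds unless the reduced functional is smooth on $L^2$. For a class of ordinary differential equations, Feng and Zhang (2026) prove $L^2$-local convergence of Newton's method without bounds.

These are sufficient conditions. They do not tell whether the dependence on $M$ belongs to the algorithm or only to the proof. The negative results we know of concern other effects. Goldberg and Tröltzsch (1998, Section 6) show that the subproblems may have to be localized. Failure or instability of Newton's method for quasilinear elliptic equations has been observed numerically, e.g. by Pollock (2015) and Heid (2022).

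We settle the question for a family of boundary control problems that satisfy the assumptions of Hoppe and Neitzel, with the strongest second order condition. There are three contributions.

First, we construct a positive trigonometric polynomial $\xi$ for which Newton's method for $\partial_ty=\operatorname{div}(\xi(y)\nabla y)$ has a local obstruction to convergence. If one iterate is close to a linear profile of unit height on a parabolic cylinder, however small, then $\|\nabla y_k\|_{L^2}$ grows at least like $2^k$ (Theorem 5.6). Neither boundary data nor damping with step sizes above a prescribed lower bound can prevent this.

Second, we show that the SQP method creates such a profile by itself from *feasible* initial points. For the actuator $|x|^{-\theta}$, $0\le\theta<1$, this happens for controls arbitrarily close to the solution in $L^{q_*}$, where $q_*=2/(1-\theta)$. The case $\theta=0$ is uniform heating of one face of a box, and there $q_*=2$. As $\theta\to1$ we have $q_*\to\infty$, so no finite exponent yields neighbourhoods independent of the bounds for the whole problem class.

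Third, we prove matching convergence results for these problems. They show that $q_*$ is the exact threshold and that, for $\theta>0$, the $L^2$-radius has the order $M^{1-q_*/2}$ (Theorem 6.4, our main result).

Our conductivity is non-monotone, and its contrast is chosen large. We make no claim of divergence for general $\xi$. The results are consistent with those of Hoppe and Neitzel, in which $M$ is fixed.

Sections 2 and 3 introduce the problem and the algorithm, and Sect. 4 provides estimates for the control operator. The obstruction is constructed in Sect. 5 and applied to the SQP method in Sect. 6. Two techniques in Sect. 5 are borrowed from regularity theory: rescaling around a weighted maximum, cf. Poláčik et al. (2007), and blow-up combined with a Liouville theorem, cf. Simon (1997).

**Notation** We write $P=(t,x)$, $x=(x',x_d)$, and $|P|=\max\{|t|^{1/2},|x|\}$. Parabolic dilations and cylinders are
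$$D_\ell(t,x)=(\ell^2t,\ell x),\qquad K_\ell(P)=\{P':|P'-P|<\ell\},\qquad K_\ell=K_\ell(0).$$
Hölder spaces $\mathscr C^\alpha$ and their seminorms $[\cdot]_\alpha$ refer to the parabolic distance. In particular, the norm of $\mathscr C^{5/2}$ is the sum of the suprema of $|y|,|\nabla y|,|\nabla^2y|,|\partial_ty|$ and of $[\nabla^2y]_{1/2}$, $[\partial_ty]_{1/2}$, with Euclidean norms throughout. The letters $c,C$ denote generic positive constants.

## 2 Model problem and assumptions

### 2.1 The model problem

Let $d\in\{2,3\}$, $I=(0,1)$, $\Omega=(-1,1)^{d-1}\times(0,1)$, $Q=I\times\Omega$, and let $\Gamma$ be the face $\{x_d=0\}$ of $\Omega$. For $M>0$ and $\theta\in[0,1)$ we consider
$$\left\{\begin{aligned}&\min_{y,u}\ \tfrac12\|y\|_{L^2(Q)}^2+\tfrac12\|u\|_{L^2(I)}^2\\
&\text{subject to } u\in U_{ad}:=\{v\in L^\infty(I):|v|\le M\},\\
&\partial_ty-\operatorname{div}(\xi(y)\nabla y)=0\ \text{ in }Q,\qquad y(0)=0,\\
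&\xi(y)\partial_\nu y=u(t)\,|x|^{-\theta}\mathbf 1_\Gamma\ \text{ on }I\times\partial\Omega.\end{aligned}\right.\tag{OCP}$$
We set
$$\langle b,v\rangle=\int_\Gamma|x'|^{-\theta}v\,dx',\qquad Bu=u(t)b,\qquad \beta=\frac{1+\theta}2,\qquad q_*=\frac2{1-\theta}.$$
With the Kirchhoff transform $\Xi(\eta)=\int_0^\eta\xi$ and the weak Neumann Laplacian $\Delta$, the state equation reads $\partial_ty-\Delta\Xi(y)=Bu$.

### 2.2 Assumptions

**Assumption 2.1** For some $\delta\in(0,1]$ and an integer $n\ge2$,
$$\xi(\eta)=(2+\sin\eta)\,h_\delta(n\eta),\qquad h_\delta(\eta):=1+\delta-\cos\eta .$$

Thus $\xi$ is analytic and $2\pi$-periodic, and $\delta\le\xi\le9$. The parameters $\delta$ and $n$ will be chosen in Proposition 5.5, independently of $\theta$ and $M$.

**Assumption 2.2** The exponents $p\in(d,4)$, $\zeta<1$ and $s<\infty$ satisfy
$$\zeta>\max\Big\{1-\frac1p,\ \frac dp,\ 1+\theta-\frac dp\Big\},\qquad s>\max\Big\{\frac2{\zeta-d/p},\ \frac2{1-\zeta}\Big\}.$$

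Such exponents exist: take $p$ close to $d$. Note that $s>\max\{q_*,d+2\}$.

**Remark 2.3** Problem (OCP) satisfies Assumptions 2.1–2.4 of Hoppe and Neitzel (2021). The domain is Lipschitz, and $-\Delta+1:W^{1,p}\to W^{-1,p}:=(W^{1,p'})^*$ is an isomorphism by reflection. Choose $r$ with $\theta<(d-1)/r<\zeta+d/p-1$. Then $|x'|^{-\theta}\in L^r(\Gamma)$ and the trace maps $H^{\zeta,p'}(\Omega)$ into $L^{r'}(\Gamma)$. Hence $b\in H^{-\zeta,p}$.

### 2.3 Function spaces and known regularity results

We use the spaces
$$\begin{aligned}\mathbb Y&=\{y\in W^{1,s}(I,W^{-1,p})\cap L^s(I,W^{1,p}):y(0)=0\},\\
\mathbb P_r&=\{\varphi\in W^{1,r}(I,L^r)\cap L^r(I,W^{2,r}):\partial_\nu\varphi=0,\ \varphi(1)=0\},\qquad \mathbb P=\bigcap_{1<r<\infty}\mathbb P_r.\end{aligned}$$
The space $\mathbb Y$ embeds compactly into $\mathscr C^{\alpha_0}(\overline Q)$ for some $\alpha_0>0$, and $\mathbb P_r$ embeds into $\mathscr C(\overline Q)$ for $r>(d+2)/2$. The control-to-state map $S:L^s(I)\to\mathbb Y$ is well defined and continuously differentiable (Bonifacius and Neitzel 2018).

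Even reflection across the faces of $\Omega$ turns Neumann problems into spatially periodic ones. The following classical results therefore apply.

**(R1)** If $a\in\mathscr C(\overline Q)$ is positive and $1<r<\infty$, then
$$\partial_t-\operatorname{div}(a\nabla\cdot):\mathbb Y\to L^s(I,W^{-1,p}),\qquad -\partial_t-a\Delta:\mathbb P_r\to L^r(Q)$$
are isomorphisms. For the second operator on boxes with side lengths at least one, the norm of the inverse is bounded in terms of $d$, $r$, the length of the time interval, and the bounds and modulus of continuity of $a$. See Amann (2004), Haller-Dintelmann and Rehberg (2009), and Krylov (2008).

**(R2)** For uniformly parabolic equations with $\mathscr C^\alpha$-coefficients, the interior $\mathscr C^{2+\alpha}$-norm of a solution is bounded by its supremum and the $\mathscr C^\alpha$-norm of the source. For the periodic heat equation with zero initial value, the global norm is bounded by that of the source. Bounded weak solutions of $\partial_ty=\operatorname{div}(\xi(y)\nabla y)$ satisfy interior estimates of every order, and weak solutions of linear parabolic equations with smooth data are smooth in the interior (Ladyzhenskaya et al. 1968).

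**(R3)** Let $a$ be measurable with $\delta\le a\le9$. The fundamental solution of $\partial_t-\operatorname{div}(a\nabla\cdot)$ on $\mathbb R^d$ has upper and lower Gaussian bounds. Bounded solutions satisfy a scale-invariant interior Hölder estimate with an exponent $\kappa\in(0,1)$. All constants depend only on $d$ and $\delta$ (Nash 1958; Aronson 1967).

**(R4)** If $a$ lies between two positive constants, every bounded classical solution of $\partial_tv=a\Delta v$ on $\mathbb R^{1+d}$ is constant. This follows by scaling from the Hölder estimate of Krylov and Safonov (1980).

## 3 Optimality conditions and SQP method

The adjoint state associated with $y=S(u)$ is the solution $\varphi\in\mathbb P$ of
$$-\partial_t\varphi-\xi(y)\Delta\varphi=y. \tag{AE}$$
For every $M$, the unique solution of (OCP) is $(\bar y,\bar u)=(0,0)$, with $\bar\varphi=0$. The reduced objective satisfies
$$j(u)\ge j(\bar u)+\tfrac12\|u-\bar u\|_{L^2}^2\qquad\text{for all }u.$$
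The second derivative of the Lagrangian at the solution is $\|y\|_{L^2}^2+\|u\|_{L^2}^2$. Hence the second order condition holds on the whole control space, and no bound is active.

For $\rho\in(0,\infty]$ let $U_{ad}^\rho=\{u\in U_{ad}:\|u\|_{L^2}\le\rho\}$. Given $(y_k,\varphi_k)\in\mathbb Y\times\mathbb P$, the SQP subproblem is
$$\min_{y\in\mathbb Y,\ u\in U_{ad}^\rho}\ \tfrac12\|y\|_{L^2}^2+\tfrac12\|u\|_{L^2}^2+\tfrac12\int_Q\xi'(y_k)\,\Delta\varphi_k\,(y-y_k)^2\quad\text{subject to (2)}.\tag{QP}$$
Its optimality system is
$$\partial_ty-\Delta\big(\Xi(y_k)+\xi(y_k)(y-y_k)\big)=Bu,\tag{2}$$
$$-\partial_t\varphi-\xi(y_k)\Delta\varphi=y+\xi'(y_k)(y-y_k)\Delta\varphi_k,\tag{3}$$
$$(u+B^*\varphi,v-u)_{L^2}\ge0\quad\text{for all }v\in U_{ad}^\rho.\tag{4}$$
Up to integration by parts, this is the subproblem of Hoppe and Neitzel (2021). It is localized if $\rho<\infty$ and unrestricted if $\rho=\infty$.

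**Definition 3.1** An *SQP sequence* starting at $(y_0,\varphi_0)\in\mathbb Y\times\mathbb P$ is a sequence in which $(y_{k+1},u_{k+1},\varphi_{k+1})\in\mathbb Y\times U_{ad}^\rho\times\mathbb P$ solves (2)–(4) for each $k\ge0$. It *starts at* $u_0\in L^\infty(I)$ if $y_0=S(u_0)$ and $\varphi_0$ is the associated adjoint state. It *converges* if it tends to $(0,0,0)$ in $\mathbb Y\times L^\infty(I)\times\mathbb P_s$.

Any stationary point of (QP) may be selected at each step. By (R2), all states of a sequence starting at a control are smooth in the open set $Q$.

For $a=\xi(y)$ with $y\in\mathbb Y$, integration by parts gives
$$\int_I\langle\partial_tz-\Delta(az),\varphi\rangle\,dt=\int_Qz\,(-\partial_t\varphi-a\Delta\varphi),\qquad z\in\mathbb Y,\ \varphi\in\mathbb P.\tag{5}$$

**Lemma 3.2** *System (2)–(4) has a solution for every $(y_k,\varphi_k)\in\mathbb Y\times\mathbb P$. Every solution satisfies*
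$$u^2\le-u\,B^*\varphi\quad\text{a.e. in }I,\qquad \|u\|_{L^\infty}\le C\|\varphi\|_{L^\infty},\tag{6}$$
*with $C$ independent of $M$ and $\rho$.*

*Proof* The map $z\mapsto\operatorname{div}(z\,\xi'(y_k)\nabla y_k)$ is compact from $\mathbb Y$ to $L^s(I,W^{-1,p})$. By (R1), the operator $z\mapsto\partial_tz-\Delta(\xi(y_k)z)$ is therefore Fredholm of index zero. It is injective by (5) and (R1).

So (2) defines an affine map $u\mapsto y$, which is compact from $L^s(I)$ to $\mathscr C(\overline Q)$. The direct method gives a minimizer of (QP), and (R1) and (5) yield (3) and (4).

Testing (4) with $v=u\mathbf 1_{I\setminus A}$ for all measurable $A\subset I$ proves the first inequality in (6). The second follows because $b$ is a finite measure. □

## 4 Auxiliary results

For measurable $a$ with $\delta\le a\le9$, let $G_au$ be the weak solution of $\partial_ty-\operatorname{div}(a\nabla y)=Bu$, $y(0)=0$. The constants in this section do not depend on $a$. In particular, the estimates apply to $S(u)=G_{\xi(S(u))}u$. We write $a_0=\xi(0)$ and $G=G_{a_0}$.

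**Lemma 4.1** *For bounded $u$ we have $(G_au)(t,x)=\int_0^t\mathcal K(t,x;t')u(t')\,dt'$, where, with $\sigma=t-t'$,*
$$c\,\sigma^{-\beta}e^{-C|x|^2/\sigma}\le\mathcal K(t,x;t')\le C\sigma^{-1/2}(|x'|+\sqrt\sigma)^{-\theta}e^{-cx_d^2/\sigma}\le C\sigma^{-\beta}.\tag{7}$$
*For $P_i=(t_i,x_i)\in\overline Q$ with $t'<t_1\le t_2$,*
$$|\mathcal K(P_1;t')-\mathcal K(P_2;t')|\le C(t_1-t')^{-\beta}\min\Big\{1,\frac{|P_1-P_2|}{\sqrt{t_1-t'}}\Big\}^{\kappa}.\tag{8}$$

*Proof* After reflection, $b$ becomes the measure with density $2\operatorname{dist}(x',2\mathbb Z^{d-1})^{-\theta}$ on the hyperplanes $x_d\in2\mathbb Z$. Let $\mathcal K$ be the integral of the fundamental solution against this measure. The representation follows by mollifying the measure and passing to the limit with the energy estimate.

Since $\theta<d-1$, a Gaussian average of the density, of width $\sqrt\sigma\le1$ and centred at $x'\in[-1,1]^{d-1}$, is at most $C(|x'|+\sqrt\sigma)^{-\theta}$. Summation over the hyperplanes and (R3) give the upper bound in (7). For the lower bound, integrate only over the part of $\Gamma$ within distance $\sqrt\sigma$ of the origin.

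Finally, $\mathcal K(\cdot\,;t')$ solves the homogeneous equation for $t>t'$. So (8) follows from (7) and the Hölder estimate in (R3). □

**Lemma 4.2** *For $u\in L^\infty(I)$ the following estimates hold.*

1. $[G_au]_\alpha\le C\|u\|_{L^q}$ *if* $0<\alpha=1-\theta-2/q<\kappa$.
2. $\|G_au\|_{L^{10/3}(Q)}\le C\|u\|_{L^2}$.
3. $\|G_au\|_{L^r(Q)}\le C\|u\|_{L^2}$ *if $\theta>0$ and $r=(d+2)/\theta$.*

*Proof* 1. Let $\ell=|P_1-P_2|$. The assumption means $\beta q'<1<(\beta+\kappa/2)q'$. Hence $\sigma^{-\beta}\min\{1,\ell/\sqrt\sigma\}^\kappa$ has norm $C\ell^\alpha$ in $L^{q'}(0,\infty)$. Apply Hölder's inequality, using (8) for $t'<t_1$ and (7) for $t_1<t'<t_2$.

2. We have $b\in(H^1)^*$. Use the energy estimate and the embedding $L^\infty(I,L^2)\cap L^2(I,H^1)\hookrightarrow L^{10/3}(Q)$.

3. Since $\theta r>d-1$, (7) gives
$$\|\mathcal K(t,\cdot\,;t')\|_{L^r(\Omega)}\le C\sigma^{-\beta+d/(2r)}=C\sigma^{-1/2-1/r}.$$
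By the Hardy–Littlewood–Sobolev inequality, convolution in time with this kernel maps $L^2$ into $L^r$. □

## 5 Divergence of the Newton method

This section is local. Let $O\subset\mathbb R^{1+d}$ be open and let $y,y^+$ be smooth in $O$. We call $y^+=y+m$ a *Newton update of $y$ with step size $\tau$* if
$$\partial_tm-\Delta(\xi(y)m)=-\tau\big(\partial_ty-\Delta\Xi(y)\big)\quad\text{in }O.\tag{9}$$
No initial or boundary condition is imposed. Inside $Q$, equation (2) is (9) with $\tau=1$, whatever the control. Note that (9) is invariant under translations and the dilations $D_\ell$.

### 5.1 Ramps

The following definition involves a constant $\epsilon_0\in(0,\frac12]$ that will be fixed in Lemma 5.4.

**Definition 5.1** A cylinder $K_\ell(P)\Subset O$ is a *ramp* of $y$ if its *defect*
$$\min_{w\in\mathbb R^d,\ |w|=1}\big\|y(P+D_\ell\,\cdot)-y(P)-w\cdot x\big\|_{\mathscr C^{5/2}(K_1)}$$
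is at most $\epsilon_0$. We denote by $\mathcal R(y,O)$ the supremum of $\sum_i\ell_i^d$ over all finite families of disjoint ramps $K_{\ell_i}(P_i)\Subset O$.

The quantity $\mathcal R(y,\cdot)$ is monotone and superadditive on disjoint open sets. It scales according to
$$\mathcal R(y,P+D_\ell O)=\ell^d\,\mathcal R(y(P+D_\ell\,\cdot),O).$$
On a ramp of radius $\ell$, the oscillation of $y$ is at least $1$ and $|\nabla y|\ge1/(2\ell)$. Consequently,
$$\|\nabla y\|_{L^2(O)}^2\ge c\,\mathcal R(y,O).\tag{10}$$

**Lemma 5.2** *Let $Z_j$ be smooth and bounded in $\mathscr C^{5/2}(K)$ on a cylinder $K$, and let $Z_j\to Z$ uniformly, where $\nabla Z\not\equiv0$. If $|H_j|\to\infty$, then for large $j$ the function $H_jZ_j$ has a ramp of defect at most $\epsilon_0/2$, and $\mathcal R(H_jZ_j,K)\ge cH_j^2$.*

*Proof* By interpolation, there is a cylinder $K'\Subset K$ on which $c\le|\nabla Z_j|\le C$ for large $j$. For $P\in K'$ put $\ell=|H_j\nabla Z_j(P)|^{-1}$ and $w=\ell H_j\nabla Z_j(P)$. The function
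$$H_jZ_j(P+D_\ell\,\cdot)-H_jZ_j(P)-w\cdot x$$
vanishes at the origin together with its spatial gradient. Its time derivative and its Hessian have $\mathscr C^{1/2}(K_1)$-norm at most $C|H_j|\ell^2\le C/|H_j|$. By Taylor's formula and interpolation, the defect of $K_\ell(P)$ is $O(1/|H_j|)$, uniformly in $P$.

All these radii are comparable to $1/|H_j|$. Choosing the centres on a lattice gives at least $c|H_j|^{d+2}$ disjoint ramps, each of which contributes at least $c|H_j|^{-d}$. □

### 5.2 Large values produce ramps

The next lemma needs no upper bound on the solutions. This allows us to disregard everything that happens outside a given cylinder.

**Lemma 5.3** *Let $O=J\times\mathbb B$ be the product of a bounded open interval and an open ball. Let $a_j,f_j,z_j$ be smooth on $\overline O$, with*
$$\partial_tz_j=\Delta(a_jz_j)+f_j .$$
*Assume that $f_j$ is bounded in $\mathscr C^{1/2}(\overline O)$, that $a_j\to a_*>0$ in $\mathscr C^{5/2}(\overline O)$, and that $\Delta a_*$ is not a function of $t$ alone. If the points $P_j$ lie in a compact subset of $O$ and $|z_j(P_j)|\to\infty$, then*
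$$\liminf_{j\to\infty}\ \mathcal R(z_j,O)/z_j(P_j)^2>0 .$$

*Proof* It suffices to prove a positive lower bound along a subsequence of any given subsequence.

*Step 1: Rescaling.* Define
$$\omega(t,x)=\min\{\operatorname{dist}(t,\partial J)^{1/2},\operatorname{dist}(x,\partial\mathbb B)\}$$
in $O$, and $\omega=0$ outside. This function is concave on $O$ and $1$-Lipschitz for the parabolic distance. Let $P_j'$ maximize $\omega^d|z_j|$, and put $\ell_j=\omega(P_j')$ and $H_j=|z_j(P_j')|$. Then
$$\ell_j^dH_j\ge c|z_j(P_j)|,\tag{11}$$
so $H_j\to\infty$. Set
$$Z_j=H_j^{-1}z_j(P_j'+D_{\ell_j}\cdot),\qquad\omega_j=\ell_j^{-1}\omega(P_j'+D_{\ell_j}\cdot).$$
We have $|Z_j(0)|=\omega_j(0)=1$ and $|Z_j|\le\omega_j^{-d}$.

Along a subsequence, $P_j'$ and $\ell_j$ converge, and $\omega_j\to\omega_*$ locally uniformly. The set $O_*=\{\omega_*>0\}$ is open and convex. By (R2), the $Z_j$ are locally bounded in $\mathscr C^{5/2}$ on $O_*$. A further subsequence converges locally uniformly to a function $Z$ with
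$$\partial_tZ=\Delta(\hat aZ),\qquad|Z(0)|=1,\qquad|Z|\le\omega_*^{-d}\quad\text{in }O_*,$$
where $\hat a$ is the limit of the rescaled coefficients.

*Step 2: We show $\nabla Z\not\equiv0$.* Otherwise $Z=Z(t)$ and $Z'=Z\,\Delta\hat a$.

Suppose $\lim\ell_j>0$. Then $O_*$ is a rescaled copy of $O$. As a nonzero solution of a linear ordinary differential equation, $Z$ has no zeros. So $\Delta\hat a=Z'/Z$ depends on $t$ alone, contrary to the assumption.

Suppose $\ell_j\to0$. Then $\hat a$ is constant, so $|Z|\equiv1$ and hence $\omega_*\le1$. But for large $j$ there is a point within parabolic distance $2\ell_j$ of $P_j'$ at which $\omega\ge2\ell_j$. Thus $\omega_*\ge2$ somewhere, again a contradiction.

*Step 3: Conclusion.* Lemma 5.2, scaling, the boundedness of $\ell_j$ and (11) yield
$$\mathcal R(z_j,O)\ge c\,\ell_j^dH_j^2\ge c\,(\ell_j^dH_j)^2\ge c\,z_j(P_j)^2 .\qquad\square$$

### 5.3 Reproduction of ramps

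The two factors of $\xi$ have different tasks. The slow factor prevents a ramp from being an approximate solution, so the Newton correction cannot be small. The fast factor converts this correction into many new ramps.

**Lemma 5.4** *There are $\epsilon_0\in(0,\frac12]$, $c_0>0$ and $n_0$, depending only on $d$, with the following property. If $n\ge n_0$, $K_1$ is a ramp of $y$, and $m$ solves (9) with $\tau>0$, then*
$$\int_{K_{1/2}}|m|\ge c_0\tau .$$

*Proof* Let $w$ realize the defect, and put $L(x)=y(0)+w\cdot x$. Fix a nonzero function $0\le\chi_0\in\mathscr C_c^\infty(K_{1/2})$ and test (9) with $\chi=\chi_0\cos L$:
$$\int m\,(\partial_t\chi+\xi(y)\Delta\chi)=-\tau\int\big(y\,\partial_t\chi+\Xi(y)\Delta\chi\big).$$
Uniformly in $\eta\in\mathbb R$ and $\delta\in(0,1]$, we have
$$\Xi(\eta)=(1+\delta)(2\eta+1-\cos\eta)+O(1/n).$$
Since $|y-L|\le\epsilon_0$ and $\xi\le9$, the integral on the right equals
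$$(1+\delta)\int\chi_0\cos^2L+O(\epsilon_0+1/n).$$
By periodicity and compactness, $\int\chi_0\cos^2L$ has a positive lower bound independent of $y(0)$ and $w$. The factor of $m$ on the left is bounded in terms of $d$. The claim follows for small $\epsilon_0$ and large $n_0$. □

**Proposition 5.5** *Let $\tau_0\in(0,1]$. For every sufficiently small $\delta$ and all sufficiently large $n$, depending on $\delta$, the following holds. On any open set $O$, every Newton update $y^+$ of $y$ with step size $\tau\in[\tau_0,1]$ satisfies*
$$\mathcal R(y^+,O)\ge4\,\mathcal R(y,O).$$

*Proof* By scaling and superadditivity, it suffices to show that $\mathcal R(y^+,K_1)\ge4$ whenever $K_1$ is a ramp of $y$.

*Step 1: Choice of $\delta$.* On $K_1$ we have $\frac12\le w\cdot\nabla y\le\frac32$. Use $y$ as the variable of integration along lines parallel to $w$. Since
$$\int_0^{2\pi}\frac{d\eta}{h_\delta(n\eta)}=\frac{2\pi}{\sqrt{\delta(2+\delta)}},$$
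we obtain $\int_{K_{1/2}}h_\delta(ny)^{-1}\le C_1\delta^{-1/2}$ with $C_1=C_1(d)$. Put $c_1=c_0\tau_0/(2C_1)$. By Lemma 5.4,
$$\int_A|m|\ge\frac{c_0\tau_0}2,\qquad\text{where }A:=\{P\in K_{1/2}:h_\delta(ny)|m|\ge c_1\sqrt\delta\}.\tag{12}$$

As $\delta\to0$, the functions $\delta/h_\delta(\sqrt\delta\,x_1)$ converge locally with all derivatives to $(1+x_1^2/2)^{-1}$. Moreover, $|v|\ge c_1\sqrt\delta$ implies $|v|/\delta\ge c_1\delta^{-1/2}\to\infty$. Apply Lemma 5.2, and note that defects are invariant under translations, rotations and dilations. For all sufficiently small $\delta$ we obtain:

**(∗)** If $|v|\ge c_1\sqrt\delta$, $\sigma\in\mathbb R$ and $g\in\mathbb R^d\setminus\{0\}$, then $(t,x)\mapsto v/h_\delta(\sigma+g\cdot x)$ has a ramp of defect at most $\epsilon_0/2$.

Fix such a $\delta$. From now on, constants may depend on it. Suppose that, for a sequence $n\to\infty$, there are functions $y_n$ with ramp $K_1$ and updates $y_n^+=y_n+m_n$, with step sizes $\tau_n\in[\tau_0,1]$, such that
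$$\mathcal R(y_n^+,K_1)<4.\tag{13}$$

*Step 2: The scale $1/n$.* For arbitrary points $P_n\in K_{3/4}$ put $\eta_n=y_n(P_n)$ and
$$Y_n=n\big(y_n(P_n+D_{1/n}\cdot)-\eta_n\big),\qquad z_n=y_n^+(P_n+D_{1/n}\cdot)-\eta_n,\qquad a_n=\xi(\eta_n+Y_n/n).$$
Then $z_n(0)=m_n(P_n)$. The time derivative and the Hessian of $Y_n$ are $O(1/n)$ in $\mathscr C^{1/2}$. Along a subsequence, therefore,
$$Y_n\to g\cdot x,\qquad a_n\to a_*=\gamma\,h_\delta(\sigma+g\cdot x)\qquad\text{in }\mathscr C^{5/2}_{loc}(\mathbb R^{1+d}).$$
Here $|g|\ge\frac12$, $\gamma\in[1,3]$, and $n\eta_n\to\sigma$ modulo $2\pi$.

The functions $\Phi_n(\eta)=n(\Xi(\eta_n+\eta/n)-\Xi(\eta_n))$ are locally bounded with all derivatives, uniformly in $n$. Equation (9) becomes
$$\partial_tz_n=\Delta(a_nz_n)+f_n,\qquad f_n=\frac1n\Big[(1-\tau_n)\partial_tY_n+\Delta\big(\tau_n\Phi_n(Y_n)-a_nY_n\big)\Big],\tag{14}$$
and $f_n\to0$ in $\mathscr C^{1/2}_{loc}$. Also, $\Delta a_*=\gamma|g|^2\cos(\sigma+g\cdot x)$ is not a function of $t$ alone.

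Write $\mathcal R_{n,L}(P)=n^d\,\mathcal R(y_n^+,K_{L/n}(P))$, so that $\mathcal R_{n,L}(P_n)=\mathcal R(z_n,K_L)$. We claim that there is $H$ such that, for all large $n$,
$$m_n(P)^2\le H^2+H\,\mathcal R_{n,1}(P)\qquad\text{for all }P\in K_{3/4}.\tag{15}$$
Otherwise we could choose a subsequence and points $P_n$ with $|z_n(0)|\to\infty$ and $\mathcal R(z_n,K_1)/z_n(0)^2\to0$. This contradicts Lemma 5.3.

*Step 3: Selection of a point.* The function $\mathcal R_{n,L}$ is lower semicontinuous, hence measurable. Let $\ell=L/n\le\frac14$. The cylinders of radius $\ell$ centred on a translate of the lattice $2\ell^2\mathbb Z\times(2\ell\mathbb Z)^d$ are disjoint. Sum over those with centre in $K_{1/2}$, use (13), and integrate over the translates. This gives
$$\int_{K_{1/2}}\mathcal R_{n,L}\le CL^{d+2}n^{-2}.\tag{16}$$

By (15) and (16), $m_n$ is bounded in $L^2(K_{1/2})$. By the Cauchy–Schwarz inequality, the sets $A_n$ from (12) therefore have measure at least $c>0$. Taking $L_n=n^{1/(d+2)}$ in (16), we find points $P_n\in A_n$ for which
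$$\mathcal R(z_n,K_{L_n})=\mathcal R_{n,L_n}(P_n)\le C/n.\tag{17}$$

*Step 4: The limit at these points.* By (15) and (17), on each compact set we have $|z_n|\le H+1$ for large $n$. By (R2), a subsequence converges locally uniformly to a bounded solution $z$ of $\partial_tz=\Delta(a_*z)$ on $\mathbb R^{1+d}$. The convergence holds in $\mathscr C^{5/2}_{loc}$, by (R2) applied to
$$\partial_t(z_n-z)-\Delta(a_n(z_n-z))=\Delta((a_n-a_*)z)+f_n .$$

Since $a_*$ does not depend on $t$, we have $\partial_t(a_*z)=a_*\Delta(a_*z)$. By (R4), $a_*z$ is constant. Hence $z=v/h_\delta(\sigma+g\cdot x)$ for some $v\in\mathbb R$, and $P_n\in A_n$ implies $|v|\ge c_1\sqrt\delta$.

By (∗), $z$ has a ramp of defect at most $\epsilon_0/2$. This fixed cylinder is a ramp of $z_n$ for all large $n$, which contradicts (17). □

### 5.4 Divergence of the iterates

From now on, we fix $\tau_0\in(0,1]$ and choose $\delta$ and $n$ as in Proposition 5.5. For the SQP method of Sect. 3, the value $\tau_0=1$ suffices.

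**Theorem 5.6** *Let $y_k$, $k\ge0$, be smooth in an open set $O$, and let each $y_{k+1}$ be a Newton update of $y_k$ with step size in $[\tau_0,1]$. If $y_0$ has a ramp in $O$, then there is $c>0$ such that*
$$\|\nabla y_k\|_{L^2(O)}\ge c\,2^k\qquad\text{and}\qquad\operatorname{osc}_Oy_k\ge1\qquad\text{for all }k.$$

*Proof* Proposition 5.5 gives $\mathcal R(y_k,O)\ge4^k\mathcal R(y_0,O)>0$. In particular, every $y_k$ has a ramp. Now use (10). □

A first consequence concerns initial states that need not satisfy the state equation. It is not restricted to (OCP).

**Corollary 5.7** *Consider any problem in the setting of Hoppe and Neitzel (2021), with state equation*
$$\partial_ty-\operatorname{div}(\xi(y)\mu\nabla y)=\sum_iu_ib_i$$
*and the above $\xi$. Assume that $\mu$ is the identity and all $b_i$ vanish on a nonempty open subset $\Omega'$ of the domain. Let $\bar y$ be a locally optimal state, and let $\tilde s,\tilde p\in(1,\infty)$ satisfy $2/\tilde s+d/\tilde p>1$.*

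*Then there are uniformly bounded functions $\psi\in\mathscr C_c^\infty(I\times\Omega')$, arbitrarily small in $W^{1,\tilde s}(I,W^{-1,\tilde p})\cap L^{\tilde s}(I,W^{1,\tilde p})$, with the following property. Every infinite sequence of SQP iterates with $y_0=\bar y+\psi$ and step sizes in $[\tau_0,1]$ satisfies $\|\nabla y_k\|_{L^2}\ge c\,2^k$ for some $c>0$.*

*Proof* The state $\bar y$ is smooth in $O=I\times\Omega'$. Fix $P\in O$ and $\Psi\in\mathscr C_c^\infty(\mathbb R^{1+d})$ with $\Psi=x_1^2/2$ on $K_1$. Put $\psi=(\partial_1\Psi)(D_{1/\ell}(\cdot-P))$. For small $\ell$, the cylinder $K_\ell(P)$ is a ramp of $y_0$. Since
$$\partial_t\psi=\partial_1\big[\ell^{-1}(\partial_t\Psi)(D_{1/\ell}(\cdot-P))\big],$$
the stated norm of $\psi$ is $O(\ell^{2/\tilde s+d/\tilde p-1})$. In $O$, the iterates are smooth and satisfy (9), regardless of the controls and adjoint states. Theorem 5.6 applies. □

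This covers the energy norm $\tilde s=\tilde p=2$, and also $\tilde p=d$ with any finite $\tilde s$. So the exponent $p>d$ in the closeness condition of Hoppe and Neitzel (2021, Theorem 6.15) cannot be lowered to $d$, even for fixed control bounds.

## 6 Convergence and divergence of the SQP method

We return to (OCP) and to full steps. In Sect. 6.1 we prove a convergence criterion that is adapted to the parabolic scaling. In Sect. 6.2 we construct small controls whose first SQP iterate has a ramp. The two results are combined in Sect. 6.3. No constant in this section depends on $M$ or $\rho$.

### 6.1 A sufficient condition for convergence

Let $0<\alpha<\min\{\alpha_0,\kappa,1-\theta\}$ and $d+2\le r<\infty$. For $\ell\in(0,1]$ put $\Lambda=\ell^{-(d+2)/r}$ and
$$\|y\|_{(\ell)}=\ell^\alpha[y]_\alpha+\Lambda\|y\|_{L^r(Q)},\qquad E_\ell(y,\varphi)=\|y\|_{(\ell)}+\Lambda\|\varphi\|_{\mathbb P_r}.$$
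Comparing $y(P)$ with the mean of $y$ over $Q\cap K_\ell(P)$ gives $\|y\|_{L^\infty}\le C\|y\|_{(\ell)}$. Hence also $\|yz\|_{(\ell)}\le C\|y\|_{(\ell)}\|z\|_{(\ell)}$. Both constants are independent of $\ell$.

**Proposition 6.1** *There is $\epsilon_1>0$, independent of $\ell$, such that every SQP sequence with $E_\ell(y_0,\varphi_0)\le\epsilon_1$ converges q-quadratically.*

*Proof* Let $\mathcal TF=\Delta v$, where $\partial_tv-a_0\Delta v=F$, $\partial_\nu v=0$ and $v(0)=0$. By (R1) and (R2), we have $\|\mathcal TF\|_{(\ell)}\le C\|F\|_{(\ell)}$ for all $F$ that vanish at $t=0$.

Let $(y,\varphi)$ be the current iterate and $(y^+,u^+,\varphi^+)$ the next one. Denote their values of $E_\ell$ by $E$ and $E^+$. Equations (2) and (3) can be written as
$$y^+=Gu^++\mathcal TF,\qquad-\partial_t\varphi^+-a_0\Delta\varphi^+=Gu^++g,\tag{18}$$
where
$$\begin{aligned}F&=\Xi(y)-a_0y+(\xi(y)-a_0)(y^+-y),\\ g&=\mathcal TF+(\xi(y)-a_0)\Delta\varphi^++\xi'(y)(y^+-y)\Delta\varphi .\end{aligned}$$
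Since $\xi'$ is bounded,
$$\|F\|_{(\ell)}+\Lambda\|g\|_{L^r}\le CE(E+E^+).\tag{19}$$

Next we estimate the control. By (5), (6) and (18),
$$\|u^+\|_{L^2}^2\le-\int_QGu^+(Gu^++g)\le\tfrac14\|g\|_{L^2}^2 .$$
Define $q\in(2,\infty)$ by $\alpha=1-\theta-2/q$. From (6), (R1) and Lemma 4.2 we get
$$\|u^+\|_{L^\infty}\le C\big(\|u^+\|_{L^q}+\|g\|_{L^r}\big).$$
Interpolation as in (1) and Young's inequality now yield $\|u^+\|_{L^\infty}\le C\|g\|_{L^r}$.

Since $\|Gu^+\|_{(\ell)}\le C\Lambda\|u^+\|_{L^\infty}$, it follows from (18) and (19) that
$$E^++\Lambda\|u^+\|_{L^\infty}\le CE(E+E^+).$$
For $E\le\epsilon_1$ with $\epsilon_1$ small, this implies $E^++\|u^+\|_{L^\infty}\le CE^2\le E/2$. Hence $E_\ell(y_k,\varphi_k)\to0$.

It remains to pass to the norm of Definition 3.1. After discarding finitely many iterates, we may assume $\ell=1$ and $r=d+2<s$. Then $E\le C\mathcal N$, where $\mathcal N=\|y\|_{\mathbb Y}+\|\varphi\|_{\mathbb P_s}$. We have
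$$\nabla F=(\xi(y)-a_0)\nabla y^++\xi'(y)(y^+-y)\nabla y ,$$
so (R1) gives $\mathcal N^+\le C\|u^+\|_{L^\infty}+CE(\mathcal N+\mathcal N^+)$. For large $k$, therefore,
$$\mathcal N^++\|u^+\|_{L^\infty}\le CE\,\mathcal N\le C\mathcal N^2.$$
Since $E\to0$, the first inequality proves convergence. The second gives the rate. □

### 6.2 Initial controls that lead to divergence

We use a long weak pulse, which raises the temperature over many scales, followed by a short pulse, which keeps the conductivity nonconstant on the finest scale. For $\epsilon\in(0,1]$ and an integer $N\ge1$ let
$$U_N(t)=N^{-3/4}|t|^{\beta-1}\mathbf 1_{(-e^N,-1)}(t)+\epsilon\,\mathbf 1_{(0,1)}(t).$$
For $\ell>0$ with $T_\ell:=(e^N+2)\ell^2\le1$ put $t_\ell=1-2\ell^2$ and
$$u_{N,\ell}(t)=\ell^{\theta-1}U_N\big((t-t_\ell)/\ell^2\big).$$
This control vanishes for $t<1-T_\ell$. Since $1-\beta=1/q_*\le\frac12$,
$$\|u_{N,\ell}\|_{L^{q_*}}\le N^{-1/4}+\epsilon,\qquad\|u_{N,\ell}\|_{L^\infty}\le\ell^{\theta-1},\qquad\|u_{N,\ell}\|_{L^2}\le C_N\ell^\theta.\tag{20}$$
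Here and below, $C_N$ may depend on $N$ but not on $\ell$.

For a function $y$ on $Q$ we write $\hat y(t,x)=y(t_\ell+\ell^2t,\ell x)$. Let $K^*=K_{1/2}((1,e_d))$, where $e_d$ is the last unit vector, and let $\langle y\rangle_*$ be the mean of $\hat y$ over $K^*$.

**Lemma 6.2** *There are constants $\lambda_0,c_2>0$, and for every $N$ a number $\ell_N>0$, with the following property. For each $\ell\le\ell_N$ there is $\lambda\in[\lambda_0,1]$ such that, for all $M$ and $\rho$, every SQP sequence starting at $u_0=\lambda u_{N,\ell}$ satisfies*
$$\langle y_0-y_1\rangle_*\ge c_2N^{1/4}-1 .$$

*Proof* *Step 1: Choice of $\lambda$.* The function $f(\lambda)=\langle S(\lambda u_{N,\ell})\rangle_*$ is continuously differentiable. Since $\int_1^{e^N}t^{\beta-1}t^{-\beta}\,dt=N$, the bounds (7) give
$$c\lambda N^{1/4}\le f(\lambda)\le C\lambda N^{1/4},\qquad0\le\lambda\le1,$$
with $c,C$ independent of $N$ and $\ell$. Put $\lambda_0=c/(2C)$. Then $f(1)-f(\lambda_0)\ge cN^{1/4}/2$. By the mean value theorem, there is $\lambda\in[\lambda_0,1]$ with $\lambda f'(\lambda)\ge c_2N^{1/4}$, where $c_2=c\lambda_0/2$.

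Let $u_0=\lambda u_{N,\ell}$ and $z_v=S'(u_0)v$. Then
$$\langle z_{u_0}\rangle_*\ge c_2N^{1/4},\qquad y_0-y_1=z_{u_0}-z_{u_1}.$$
It remains to show that $\langle z_{u_1}\rangle_*\to0$ as $\ell\to0$, uniformly in $M$ and $\rho$.

*Step 2: Estimates that are uniform in $\ell$.* The state $y_0$ vanishes for $t\le1-T_\ell$. By (7) and Lemma 4.2,
$$|y_0|\le C_N,\qquad[y_0]_\alpha\le C_N\ell^{-\alpha}.$$
Put $a=\xi(y_0)$. Then $\hat a$ has a modulus of continuity independent of $\ell$, and the rescaled interval $(1-T_\ell,1)$ has length $e^N+2$.

Let $\varphi\in\mathbb P$ solve $-\partial_t\varphi-a\Delta\varphi=\phi$ with bounded $\phi$, and let $1<r<\infty$. In rescaled variables, (R1) bounds the $L^r$-norm of $\Delta\varphi$ on $(1-T_\ell,1)\times\Omega$ by $C_{N,r}\|\phi\|_{L^r}$. Outside this set we have $a=a_0$. Applying (R1) with the constant coefficient $a_0$, we obtain
$$\|\varphi\|_{\mathbb P_r}\le C_{N,r}\|\phi\|_{L^r}.\tag{21}$$
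By (5), $\int_Qz_v\phi=\int_QGv\,(-\partial_t\varphi-a_0\Delta\varphi)$. Duality and Lemma 4.2 then give
$$\|z_v\|_{L^r}\le C_{N,r}\|Gv\|_{L^r},\qquad\text{in particular}\quad\|z_v\|_{L^{10/3}}\le C_N\|v\|_{L^2}.\tag{22}$$
The functions $y_0$ and $z_{u_0}$ are supported in a set of measure at most $C_N\ell^2$. Hölder's inequality and (20)–(22) yield
$$\|y_0\|_{L^{30}}+\|\Delta\varphi_0\|_{L^{30}}+\|z_{u_0}\|_{L^3}\le C_N\ell^{1/15}.\tag{23}$$

*Step 3: The first subproblem.* Its reduced objective is
$$j_0(u)=\tfrac12\|u\|_{L^2}^2+\tfrac12\|y_0+z_{u-u_0}\|_{L^2}^2+\tfrac12\int_Q\xi'(y_0)\,\Delta\varphi_0\,z_{u-u_0}^2 .$$
By (22) and (23), the last term has modulus at most $C_N\ell^{1/15}\|u-u_0\|_{L^2}^2$. For small $\ell$, the functional $j_0$ is therefore strictly convex, and $u_1$ minimizes it over $U_{ad}^\rho$. From $j_0(u_1)\le j_0(0)\le C_N\ell^{1/15}$ we conclude
$$\|u_1\|_{L^2}\le C_N\ell^{1/30}.$$

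Since $\frac3{10}+\frac1{30}=\frac13$, the right-hand side of (3) for $k=0$ now has $L^3$-norm at most $C_N\ell^{1/30}$. By (21), (6) and $\mathbb P_3\hookrightarrow\mathscr C(\overline Q)$, it follows that $\|u_1\|_{L^\infty}\le C_N\ell^{1/30}$. Finally, (22) with $r=300$ gives
$$|\langle z_{u_1}\rangle_*|\le C\ell^{-(d+2)/300}\|z_{u_1}\|_{L^{300}}\le C_N\ell^{1/60}.\qquad\square$$

**Proposition 6.3** *For every $\epsilon\in(0,1]$ there is $N_0$ with the following property. Let $N\ge N_0$, $\ell\le\ell_N$, and let $u_0$ be the control from Lemma 6.2. Then, for all $M$ and $\rho$, the first iterate $y_1$ has a ramp in $Q$.*

*Proof* Suppose this fails along a sequence $N\to\infty$, with corresponding values of $\ell$, $M$ and $\rho$. Since $T_\ell\le1$, we have $\ell\to0$. The rescaled spatial domains thus exhaust $\mathbb R^d_+=\{x_d>0\}$.

*Step 1: The limit of the initial states.* Put $\eta_N=\hat y_0(0,0)$ and $Y_N=\hat y_0-\eta_N$. We split the representation from Lemma 4.1 according to the two pulses. For $P=(t,x)$ with $0<t<2$, estimate (8) bounds the contribution of the first pulse to $Y_N(P)$ by
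$$CN^{-3/4}|P|^\kappa\int_1^\infty\sigma^{-1-\kappa/2}\,d\sigma .$$
This tends to zero locally uniformly. By (7), the contribution of the second pulse lies between $0$ and $Ce^{-cx_d^2}$. At $t=1$ it is at least
$$c\lambda_0\epsilon\int_0^1\sigma^{-\beta}e^{-C|x|^2/\sigma}\,d\sigma>0.$$

By periodicity of $\xi$ and (R2), we may assume that $\eta_N\to\eta_*$ modulo $2\pi$, and that $Y_N\to Y$ locally with all derivatives in $(0,2)\times\mathbb R^d_+$. The limit satisfies
$$0<Y(1,x)\le Ce^{-cx_d^2}.\tag{24}$$

*Step 2: The limit coefficient.* Let $a_*=\xi(\eta_*+Y)$ and $W=a_*(1,\cdot)-\xi(\eta_*)$. We claim that $\Delta W$ is not constant on $\mathbb R^d_+$.

Assume it is. Since $W$ is bounded, testing with dilates of a fixed nonnegative test function shows that the constant is zero. The analytic function $\xi(\eta_*+\cdot)-\xi(\eta_*)$ has an isolated zero at $0$. By (24), $W$ therefore has no zeros in some half-space $\{x_d>L\}$. Harnack's inequality along a chain of unit balls gives $|W(0,x_d)|\ge ce^{-Cx_d}$ for large $x_d$. This contradicts the Gaussian decay in (24) and proves the claim.

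Every compact subset of $\mathbb R^d_+$ lies in a ball $\mathbb B\Subset\mathbb R^d_+$. We can thus choose $O=(\frac12,\frac32)\times\mathbb B$ such that $K^*\Subset O$ and $\Delta a_*$ is not a function of $t$ alone on $O$.

*Step 3: Conclusion.* Let $a_N=\xi(\hat y_0)$ and $z_N=\hat y_1-\eta_N$. By (2),
$$\partial_tz_N=\Delta(a_Nz_N)+f_N,\qquad f_N=\Delta\big(\Xi(\eta_N+Y_N)-a_NY_N\big).$$
On $\overline O$, we have $a_N\to a_*$ in $\mathscr C^{5/2}$, and $f_N$ is bounded in $\mathscr C^{1/2}$. Lemma 6.2 and the boundedness of $Y_N$ on $K^*$ imply $\sup_{K^*}|z_N|\to\infty$. By Lemma 5.3, $z_N$ has a ramp in $O$ for large $N$. Then $y_1$ has a ramp in $Q$, a contradiction. □

### 6.3 The critical exponent and the $L^2$-radius of convergence

For given $\rho\in(0,\infty]$, let $r_{SQP}(M)$ be the supremum of all $R\ge0$ such that every SQP sequence starting at a control $u_0\in U_{ad}$ with $\|u_0-\bar u\|_{L^2}<R$ converges.

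**Theorem 6.4** *Let $d\in\{2,3\}$ and $\theta\in[0,1)$. Let Assumptions 2.1 and 2.2 hold, with $\delta$ and $n$ chosen as in Proposition 5.5. Then the following statements hold for (OCP), with constants independent of $M>0$ and $\rho\in(0,\infty]$.*

1. *For every $q>q_*=2/(1-\theta)$ there is $R_q>0$ such that every SQP sequence starting at $u_0\in L^\infty(I)$ with $\|u_0-\bar u\|_{L^q}\le R_q$ converges q-quadratically.*

2. *For every $R>0$ there are $c>0$ and $u_0\in L^\infty(I)$ with $\|u_0-\bar u\|_{L^{q_*}}<R$ such that, for all $M$ and $\rho$, every SQP sequence starting at $u_0$ satisfies*
$$\|\nabla(y_k-\bar y)\|_{L^2(Q)}\ge c\,2^k,\qquad\|y_k-\bar y\|_{L^\infty(Q)}\ge\tfrac12\qquad\text{for all }k\ge1.$$

3. *If $\theta>0$, then for all sufficiently large $M$,*
$$c\,M^{-\theta/(1-\theta)}\le r_{SQP}(M)\le C\,M^{-\theta/(1-\theta)}.$$
*If $\theta=0$, then $r_{SQP}(M)\to0$ as $M\to\infty$, while $M^\eta r_{SQP}(M)\to\infty$ for every $\eta>0$.*

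*Proof* If $\|y_0\|_{L^\infty}$ is small, (AE) is a small perturbation of the equation with coefficient $a_0$, so $\|\varphi_0\|_{\mathbb P_r}\le C\|y_0\|_{L^r}$. To apply Proposition 6.1, it therefore suffices to make $\|y_0\|_{(\ell)}$ small.

1. By decreasing $q$, we may assume that $\alpha=1-\theta-2/q$ satisfies the conditions of Sect. 6.1. Take $\ell=1$ and $r=d+2$. Lemma 4.2 and $y_0(0)=0$ give $\|y_0\|_{(1)}\le C\|u_0\|_{L^q}$.

2. Choose $\epsilon<\min\{1,R/2\}$, then $N\ge N_0$ with $N^{-1/4}<R/2$, and take $\ell=\ell_N$. By (20), the control from Proposition 6.3 has $L^{q_*}$-norm less than $R$, and $y_1$ has a ramp in $Q$. Apply Theorem 5.6, starting with $y_1$.

   To see that $c$ is independent of $M$ and $\rho$, note that Lemma 5.3, as used in the proof of Proposition 6.3, even gives $\mathcal R(z_N,O)\to\infty$. The same argument by contradiction therefore shows that $\mathcal R(y_1,Q)\ge\ell^d$ for all $M$ and $\rho$, once $N_0$ is large enough.

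3. Let $\theta>0$, $M\ge1$ and $\ell=M^{-1/(1-\theta)}$, so that $M=\ell^{\theta-1}$ and $\ell^\theta=M^{-\theta/(1-\theta)}$.

   For the upper bound, fix $\epsilon=1$ and $N=N_0$. If $M$ is large, then $\ell\le\ell_N$. By (20), the control from Proposition 6.3 is admissible and has $L^2$-norm at most $C_N\ell^\theta$. By Theorem 5.6, its SQP sequences diverge.

   For the lower bound, take $r=(d+2)/\theta$, so that $\Lambda=\ell^{-\theta}$. Fix $\alpha$ as in Sect. 6.1 and define $q$ by $\alpha=1-\theta-2/q$. If $u_0\in U_{ad}$ and $\|u_0\|_{L^2}\le c_3\ell^\theta$, then interpolation gives $\|u_0\|_{L^q}\le c_3^{2/q}\ell^{-\alpha}$. Parts 1 and 3 of Lemma 4.2 yield
   $$\|y_0\|_{(\ell)}\le C\big(c_3^{2/q}+c_3\big).$$
   Proposition 6.1 thus applies for a small $c_3$ that is independent of $M$.

   Finally, let $\theta=0$. Each control from part 2 is admissible for large $M$, so $r_{SQP}(M)\to0$. Part 1 and (1) give $r_{SQP}(M)\ge R_q^{q/2}M^{1-q/2}$ for every finite $q>2$. □

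**Remark 6.5** Part 2 also applies when $M<\|u_0\|_{L^\infty}$. Hence, for fixed bounds, the hypothesis $u_0\in U_{ad}$ in Theorems 6.3 and 6.15 of Hoppe and Neitzel (2021) cannot be omitted.

For (OCP), Corollary 5.7 is sharp apart from the borderline case. Indeed, if $2/\tilde s+d/\tilde p<1$, the norm used there controls a Hölder norm. Proposition 6.1 then gives convergence for $\varphi_0=0$ and every $y_0\in\mathbb Y$ that is small in that norm.

**Remark 6.6** The parameters $\delta$ and $n$ come from compactness arguments and are not explicit. For $\theta=0$ we have not determined the rate at which the radius tends to zero. The divergence statements concern the states in the energy and maximum norms, and leave open whether the controls, or the states in $L^2(Q)$, converge. They also do not apply to methods that solve the nonlinear state equation after each step, such as that of Casas and Mateos (2025).
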